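# A BIRKHOFF–HOPF THEOREM FOR MIXING-REGULARIZED BELLMAN OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularization toward a mixing policy makes the average-reward Bellman operator contract in span on bounded sets, but the known rate vanishes as their radius $R$ grows. We determine when the contraction is global, and what the radius costs when it is not. We first prove a nonlinear Birkhoff–Hopf inequality with an optimal constant that depends on neither the horizon nor the number of states. It shows that, for the α-divergences with $0<\alpha\le1$, a power of the regularized operator is a global contraction exactly when the same power of the *unregularized, reward-free* operator is one. We then find the worst-case number of steps needed to contract a ball of radius $R$. For softmax it grows linearly and then logarithmically in $R$, whereas the previous bound is exponential. Finally, the range $0<\alpha\le1$ is exact: on deterministic MDPs, the worst-case number of steps has order $\log\log R$ for $\alpha<0$ and $\log^*R$ for $\alpha=0$, is bounded for $0<\alpha\le1$, and is infinite for $\alpha>1$.

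## 1 INTRODUCTION

Finite-time analyses of average-reward Q-learning often postulate that a power of the Bellman operator contracts on the whole space (Zhang et al., 2021; Chen, 2025). Roger et al. (2026) obtain a substitute by regularizing toward a policy that mixes in $m$ steps. Their contraction is local. For softmax at temperature $\tau$, the number of steps it guarantees for halving distances in a ball of radius $R$ grows like $e^{(m-1)R/\tau}$. To make it global they add a floor on the action probabilities, whose bias persists as $\tau\to0$.

In one case the radius is known to be harmless. With softmax and deterministic transitions, the operator is linear in $e^{V/\tau}$ (Todorov, 2007), and the theorem of Birkhoff (1957) and Hopf (1963) gives a global contraction. Random transitions and other divergences both break this linearity, which leads us to ask:

*For which MDPs and which regularizers is the contraction global? When it is not, how much does the radius cost?*

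Our contributions are:

- **A sharp nonlinear Birkhoff–Hopf inequality.** Suppose the regularizer is at least as curved as a multiple of the negative entropy. Then any power of the operator that contracts up to an additive error is a strict contraction. We find the best possible constant (Theorem 1).
- **An exact criterion for global contraction.** If the regularization modulus is also bounded, global contraction depends on the transition kernel alone. The reward, the temperature and the reference policy affect only the rate (Theorem 2).
- **The price of the radius.** We bound the contraction time in terms of the radius, the mixing time of the regularized optimal policy and its smallest stationary probability. The bound is tight in all three at once (Theorem 3). It makes Q-iteration and batched Q-learning polynomial in the initial error (Corollary 1).
- **A classification of the α-divergences.** The Birkhoff–Hopf property holds exactly for $0<\alpha\le1$. The forward KL can destroy a global contraction that the unregularized operator has (Theorem 4).

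## 2 BACKGROUND ON SPAN CONTRACTION

### 2.1 Average-Reward MDPs

Let $(\mathcal S,\mathcal A,p,r)$ be a finite MDP with $|\mathcal S|\ge2$. We write $PV(s,a):=\sum_{s'}p(s'|s,a)V(s')$, and $P_\pi$ for the state kernel of a policy $\pi$. Throughout, $\|V\|:=\max V-\min V$ is the **span** seminorm. The Lipschitz constant of a stochastic matrix $K$ in span is its Dobrushin coefficient
$$\delta(K):=\max_{x,y}\|K(x,\cdot)-K(y,\cdot)\|_{\rm TV}.$$

**Definition 1** (Reward-free operator). Let $MV(s):=\max_aPV(s,a)$, and let $\ell_k\in[0,1]$ be the Lipschitz constant of $M^k$ in span.

### 2.2 Regularized Operators

For a temperature $\tau>0$ and regularizers $\Omega_s:\Delta(\mathcal A)\to\mathbb R\cup\{+\infty\}$, put
$$\Omega_s^*(q):=\max_{\pi\in\Delta(\mathcal A)}\{\langle\pi,q\rangle-\tau\Omega_s(\pi)\},\qquad TV:=\Omega^*(r+PV),\qquad \mathcal T_\Omega Q:=r+P\,\Omega^*(Q),$$
where $\Omega^*$ acts state by state. These maps are monotone and commute with adding constants, so they are non-expansive in span.

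We work with $T$. The identities $\mathcal T_\Omega^{k+1}Q=r+PT^k\Omega^*(Q)$ and $T^k\Omega^*(Q)=\Omega^*(\mathcal T_\Omega^kQ)$ transfer contraction between $T$ and $\mathcal T_\Omega$ at the cost of at most one step.

## 3 ENTROPIC CURVATURE

This section introduces the objects we study and the lemma behind our upper bounds. All proofs are in the appendices.

### 3.1 Assumptions

**Assumption 1** (Mixing reference). There are a full-support policy $\mu$, an integer $m$, a constant $\beta_m>0$ and a full-support distribution $\nu$ such that, from any state-action pair, the law of the $m$-th next state under $\mu$ dominates $\beta_m\nu$.

**Assumption 2** (Regularization toward μ). Each $\Omega_s$ is closed and strictly convex, and $\Omega_s\ge0=\Omega_s(\mu_s)$.

These two assumptions hold throughout. Under them, Roger et al. (2026, Theorem G.1, Corollary F.1, Remark F.1) show that $\mathcal T_\Omega Q^*=Q^*+\rho\mathbf 1$ has a solution, and that $\Omega^*_s$ is continuously differentiable with the greedy policy as its gradient. We fix a solution and set $V^*:=\Omega^*(Q^*)$, so that $TV^*=V^*+\rho\mathbf 1$. The Jacobian of $T^k$ is
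$$DT^k(V)=P_{\pi_{k-1}}\cdots P_{\pi_0},\qquad \pi_j\text{ greedy for }r+PT^jV.$$

**Assumption 3** (Entropic curvature). For some $\sigma>0$, each function $\pi\mapsto\tau\Omega_s(\pi)-\sigma\sum_a\pi_a\log\pi_a$ is convex.

The reverse KL, whose greedy map is the softmax, satisfies this with $\sigma=\tau$. Every α-divergence with $\alpha\le1$ satisfies it for a suitable $\sigma$ (Section 5.1).

### 3.2 Curvature Properties

**Definition 2** (Contraction objects). Let $0<R\le\infty$.

(i) *Contraction profile*: $L_k(R)$ is the Lipschitz constant of $T^k$ on the ball $\{\|V-V^*\|\le R\}$. By the mean value inequality, it is the supremum of $\delta(DT^k(V))$ over that ball.

(ii) *Contraction time*: $t(R):=\inf\{k:L_k(R)\le1/2\}$. Some power of $T$ is a global contraction if and only if $t$ is bounded.

(iii) *Modulus*: $\Lambda(R):=\sup\{\max_aq_a-\Omega_s^*(q):s\in\mathcal S,\ \|q\|\le R\}$ is the pointwise regularization modulus of Roger et al. (2026).

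(iv) *Local constants*: $P_*:=DT(V^*)$ is the kernel of the regularized optimal policy, $t_*:=\min\{k:\delta(P_*^k)\le1/2\}$ is its mixing time, and $d_*$ is its smallest stationary probability.

**Lemma 1** (Horizon-free curvature). Under Assumption 3, all greedy policies have full support. Moreover, for every $k\ge1$:

(i) *Sandwich*: for all $V,h\in\mathbb R^{\mathcal S}$, with $K:=DT^k(V)$, entrywise,
$$Kh\;\le\;T^k(V+h)-T^kV\;\le\;\sigma\log\big(Ke^{h/\sigma}\big).\tag{1}$$

(ii) *Basin*: $L_k(R)\le\delta(P_*^k)+R/(2\sigma)$.

Both sides of (1) are stable under composition, so nothing deteriorates with $k$. By contrast, comparing greedy policies with $\mu$ one step at a time loses a factor at every step.

## 4 GLOBAL CONTRACTION AND FINITE-TIME ANALYSIS

Assumption 3 holds throughout this section. We write $\mathrm{kl}(u\|v)$ for the relative entropy between Bernoulli laws.

### 4.1 From Coarse to Strict Contraction

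**Theorem 1** (Nonlinear Birkhoff–Hopf inequality). Let $\ell\in[0,1)$ and $\Delta\ge0$, and suppose that
$$\|T^kV-T^kV'\|\le\ell\,\|V-V'\|+\Delta\qquad\text{for all }V,V'.\tag{2}$$
Then $L_k(\infty)\le L$, where $L$ is the unique solution in $[\ell,1)$ of
$$2\,\mathrm{kl}\Big(\frac{1+L}2-\ell\,\Big\|\,\frac{1-L}2\Big)=\frac\Delta\sigma.\tag{3}$$
In particular,
$$1-L_k(\infty)\ge\frac{1-\ell}{e}\exp\Big(-\frac{\Delta}{\sigma(1-\ell)}\Big).$$
For every $\ell$, $\sigma$ and $\Delta>0$, some two-state instance satisfies (2) with $k=1$ and has $L_1(\infty)=L$.

When $\ell=0$, we may take $\Delta$ to be the diameter of the image of $T^k$, and (3) becomes
$$L\operatorname{artanh}L=\frac{\Delta}{4\sigma}.$$
Birkhoff's formula for linear maps is $\operatorname{artanh}L=\Delta/(4\sigma)$. Nonlinearity therefore costs exactly one factor $L$, and both formulas give $1-L\sim2e^{-\Delta/(2\sigma)}$ as $\Delta/\sigma\to\infty$.

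The proof uses only (1). It therefore applies, in Hilbert's projective metric, to every differentiable, order-preserving, degree-one homogeneous self-map of the positive orthant that is concave, and is convex in logarithmic coordinates.

Convexity alone is not enough. The unregularized operator
$$V\mapsto(\max\{V_1+1,V_2\},\ \max\{V_1,V_2+1\})\tag{4}$$
has an image of bounded span, yet it is a translation near $0$.

### 4.2 Which MDPs Contract Globally

**Theorem 2** (Criterion and dichotomy).

(i) Suppose that $\Lambda$ is bounded, and let $c:=\|r\|+\Lambda(\infty)$. Then $T^k$ is a global strict contraction if and only if $\ell_k<1$. In that case,
$$\frac{1-\ell_k}{e}\exp\Big(-\frac{2kc}{\sigma(1-\ell_k)}\Big)\;\le\;1-L_k(\infty)\;\le\;1-\ell_k.$$

(ii) Suppose that $\Lambda(R)=O(R^\theta)$ for some $\theta<1$, that $p$ is rational, and that $\ell_k=1$ for every $k$. Then $t(R)=\Theta(\log R)$ as $R\to\infty$.

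For a bounded modulus and a rational kernel, the contraction time is thus either bounded or logarithmic, and the kernel decides which.

The criterion also shows what regularization achieves. If the $k$-th power of the unregularized operator contracts for *one* reward, then $\ell_k<1$ (Appendix C.2), and the $k$-th power of the regularized operator contracts for *every* reward. Without regularization this fails: the kernel of (4) has $\ell_1=0$, and no power of (4) contracts.

### 4.3 The Price of the Radius

**Theorem 3** (Worst-case contraction time). For every $R>0$,
$$t(R)\;\le\;6t_*+\frac{36\,t_*}{d_*}\log_2\Big(1+\frac{d_*R}{\sigma}\Big).\tag{5}$$
Conversely, let $\eta\in(0,\frac14]$ and $\omega\in(0,\frac12]$. There is a three-state MDP with the reverse KL, with $t_*\in[\frac1{2\eta},\frac1\eta]$ and $d_*\in[\frac\omega2,\omega]$, such that for every $R>0$,
$$t(R)\ge\max\Big\{t_*,\ \frac{t_*}{20\,d_*}\log\Big(1+\frac{d_*R}{\sigma}\Big)\Big\}.$$

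In particular, $t(R)=O(t_*(1+R/\sigma))$ with a universal constant, whatever the number of states. The growth turns logarithmic at $R\approx\sigma/d_*$.

To compare with Roger et al. (2026), let $\gamma_*$ be the largest constant such that the greedy policy of $Q^*$ dominates $\gamma_*\mu$. The rows of $P_*^m$ dominate $\beta_m\gamma_*^{m-1}\nu$, so $t_*\le m\lceil(\beta_m\gamma_*^{m-1})^{-1}\rceil$. Their domination profile is therefore needed only at the fixed point.

### 4.4 Q-Iteration and Q-Learning

**Corollary 1** (Arbitrary initialization). Let $e_0:=\|Q_0-Q^*\|$, $\varepsilon\in(0,e_0)$, $H:=t(e_0)+1$ and $\bar w:=\|Q^*\|+2e_0$. Regularized Q-iteration is $\varepsilon$-accurate in span after $H\lceil\log_2(e_0/\varepsilon)\rceil$ sweeps. If each sweep is instead estimated from a fresh batch drawn from a generative model, then $\tilde O(|\mathcal S||\mathcal A|H^3\bar w^2\varepsilon^{-2})$ transitions suffice with high probability.

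For softmax, $H$ is at most linear in $e_0/\tau$. It replaces an effective horizon that grows like $e^{2(m-1)e_0/\tau}$ in Roger et al. (2026).

## 5 INSTANCES

### 5.1 The α-Divergences

Let $\Omega_s(\pi):=\sum_a\mu(a|s)\,\psi(\pi_a/\mu(a|s))$, where
$$\psi(u):=\frac{u^\alpha-\alpha u+\alpha-1}{\alpha(\alpha-1)}.$$
The limits $\alpha=1$ and $\alpha=0$ are the reverse and forward KL. The Hessian of $\Omega_s$ is diagonal, with entries $\pi_a^{-1}(\mu(a|s)/\pi_a)^{1-\alpha}$. Hence Assumption 3 holds for $\alpha\le1$ with $\sigma=\tau\min_{s,a}\mu(a|s)^{1-\alpha}$.

We write $\log^*R$ for the number of successive logarithms needed to bring $R$ below $1$.

**Theorem 4** (Classification). For each $\alpha$, the last two rows of Table 1 give the worst-case growth of $t(R)$ as $R\to\infty$. Each order is an upper bound for every MDP of the stated class, with instance-dependent constants, and is attained by a three-state MDP.

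*Table 1: Growth in the radius. The first two rows follow from Roger et al. (2026, Theorem K.1 and Lemma 1).*

| | $\alpha<0$ | $\alpha=0$ | $0<\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|---|---|
| Modulus $\Lambda(R)$ | $R^{-\alpha/(1-\alpha)}$ | $\log R$ | $1$ | $1$ | $1$ |
| Previous bound on $t(R)$ | $R^{\frac{m-1}{1-\alpha}}$ | $R^{m-1}$ | $R^{\frac{m-1}{1-\alpha}}$ | $e^{(m-1)R/\tau}$ | none |
| $t(R)$, deterministic kernels | $\log\log R$ | $\log^*R$ | $1$ | $1$ | $\infty$ |
| $t(R)$, all kernels | $\log R$ | $\log R$ | $\log R$ | $\log R$ | $\infty$ |

The deterministic example for $\alpha\le0$ has zero reward and $\ell_2=0$. Its unregularized operator forgets the initialization in two steps, while no power of its regularized operator is a global contraction. The modulus, which was introduced to measure bias, thus also governs contraction at large radius.

### 5.2 Stochastic Kernels

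Random transitions can break global contraction: the MDP of Theorem 3 has $\ell_k=1$ for every $k$. The following class, modeled on the Two Rooms benchmark of Roger et al. (2026), shows that they need not.

**Proposition 1** (Rooms and doors). Let the states be partitioned into rooms and a set of door states. Assume that, for some $n_0\ge1$ and $p_0>0$:

(i) each action in a room is either a deterministic move within that room, or an *attempt*, which reaches a door state with probability $p_0$ and otherwise stays in place;

(ii) every room has an attempt, and deterministic moves join any ordered pair of its cells in exactly $n_0$ steps;

(iii) for every $j\ge n_0$, deterministic moves lead from any door state to any state in exactly $j$ steps.

Then $\ell_{3n_0+1}\le1-p_0$.

For $0<\alpha\le1$ these MDPs therefore contract globally, for every reward and without a floor. This is so even though a policy may stay in each room forever.

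## 6 RELATED WORK

**Contraction without regularization.** Federgruen et al. (1978) give necessary conditions, and sufficient conditions of scrambling type, for the undiscounted operator to contract. Scrambling requires trajectories to be able to meet under all policies, which excludes Proposition 1 once there are two rooms. Akian et al. (2023) obtain contraction by damping in irreducible games. Schweitzer & Federgruen (1979) study geometric convergence of value iteration in the absence of contraction.

**Birkhoff–Hopf theory.** The linear theorem was extended to multilinear maps by Gautier & Tudisco (2019). For general nonlinear maps, Nussbaum (1994) expresses the contraction ratio through the derivative, as in Definition 2(i); see also Gaubert & Qu (2015). Gautier et al. (2020) note that no simple analogue of Birkhoff's formula is known in that generality. Theorem 1 gives an optimal bound of this kind for a nonlinear class that is closed under composition. The operator $M$ is the recession function of $T$ whenever the modulus is sublinear. Gaubert & Gunawardena (2004) use recession functions to prove that eigenvectors exist, whereas we use them to decide contraction.

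**Regularization toward a reference policy.** The framework, the modulus and the floor are those of Roger et al. (2026), who also single out the range $0<\alpha\le1$ for its bounded modulus and full support. Assumption 3 is relative strong convexity (Lu et al., 2018), and the first step in the proof of Lemma 1 is the three-point inequality of Chen & Teboulle (1993).

## 7 DISCUSSION AND LIMITATIONS

Our results concern the radius and do not improve the local mixing time $t_*$, which can be very large at low temperature. Equality in Theorem 1 is attained by a constrained KL regularizer. For plain softmax we only know that the bound is asymptotically sharp when $\ell=0$ and $\Delta/\sigma\to\infty$. Each $\ell_k$ is a maximum over finitely many policies, but we give no bound on the power $k$ that may be needed, and the dichotomy is proved only for rational kernels. Finally, Corollary 1 uses a generative model and does not address exploration by greedy policies far from the fixed point.

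## REFERENCES

M. Akian, S. Gaubert, U. Naepels, and B. Terver. Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii-Mann iteration. arXiv:2305.02458, 2023.

G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85, 1957.

G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 3, 1993.

Z. Chen. Non-asymptotic guarantees for average-reward Q-learning with adaptive stepsizes. In *NeurIPS*, 2025.

A. Federgruen, P. J. Schweitzer, and H. C. Tijms. Contraction mappings underlying undiscounted Markov decision problems. *J. Math. Anal. Appl.*, 65, 1978.

S. Gaubert and J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Trans. Amer. Math. Soc.*, 356, 2004.

S. Gaubert and Z. Qu. Dobrushin's ergodicity coefficient for Markov operators on cones. *Integral Equations Operator Theory*, 81, 2015.

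A. Gautier, M. Hein, and F. Tudisco. Computing the norm of nonnegative matrices and the log-Sobolev constant of Markov chains. arXiv:2002.02447, 2020.

A. Gautier and F. Tudisco. The contractivity of cone-preserving multilinear mappings. *Nonlinearity*, 32, 2019.

E. Hopf. An inequality for positive linear integral operators. *J. Math. Mech.*, 12, 1963.

H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 28, 2018.

R. D. Nussbaum. Finsler structures for the part metric and Hilbert's projective metric and applications to ordinary differential equations. *Differential Integral Equations*, 7, 1994.

J. Roger, S. Bodmer, J. Qian, and B. Riviere. Mixing regularization for average-reward Q-learning and Q-planning. arXiv:2610.14988, 2026. Statement numbers may vary between versions.

P. J. Schweitzer and A. Federgruen. Geometric convergence of value-iteration in multichain Markov decision problems. *Adv. Appl. Probab.*, 11, 1979.

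E. Todorov. Linearly-solvable Markov decision problems. In *NeurIPS*, 2007.

S. Zhang, Z. Zhang, and S. T. Maguluri. Finite sample analysis of average-reward TD learning and Q-learning. In *NeurIPS*, 2021.

## A THE REWARD-FREE OPERATOR

**Lemma A.1** (Comparison). For all $k$ and $V$,
$$\|T^kV-M^kV\|\le k\|r\|+k\,\Lambda(\|V\|+k\|r\|).$$

*Proof.* Shifting $r$ by a constant changes no span, so assume $\max r=0$. Testing the policy $\mu$ and using $\Omega_s\ge0$ gives $P_\mu W-\|r\|\le TW\le MW$. Hence $\|T^jV\|\le\|V\|+j\|r\|$. By the definition of $\Lambda$,
$$MW-\|r\|-\Lambda(\|W\|+\|r\|)\le TW\le MW.$$
Apply this to $W=T^jV$ for $j<k$ and induct, using that $M$ is monotone and commutes with constants. □

For a sequence $f=(f_0,\dots,f_{k-1})$ of maps $\mathcal S\to\mathcal A$, put $P_f:=P_{f_{k-1}}\cdots P_{f_0}$. Let $C_f$ be the cone on which all the linear forms
$$\phi_{s,a,j}(V):=\big(p(\cdot|s,f_j(s))-p(\cdot|s,a)\big)P_{f_{j-1}}\cdots P_{f_0}V,\qquad j<k,$$
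are non-negative. Call $f$ *essential* if $C_f$ has non-empty interior.

**Lemma A.2** (Linear pieces). We have $M^k=P_f$ on $C_f$, and $\ell_k$ is the maximum of $\delta(P_f)$ over essential $f$.

*Proof.* By induction on $j$, a vector $V$ lies in $C_f$ exactly when each $f_j$ attains the maximum in $M(M^jV)$. This gives the first claim and shows that the cones cover the space. The union of the essential cones is closed and dense, so they already cover it. Cutting a segment into finitely many pieces, each within an essential cone, bounds $\ell_k$ from above. Differentiating at interior points bounds it from below. □

## B PROOF OF LEMMA 1

**One state.** Fix $s$ and $q\in\mathbb R^{\mathcal A}$. Let $\Phi(\pi'):=\langle\pi',q\rangle-\tau\Omega_s(\pi')$, with maximizer $\pi$. For $\pi'$ in the domain of $\Omega_s$ and $u\in(0,1)$, put $\pi_u:=(1-u)\pi+u\pi'$. By Assumption 3, $\Phi$ is a concave function plus $\sigma$ times the Shannon entropy. Therefore
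$$0\ge\Phi(\pi_u)-\Phi(\pi)\ge u\big(\Phi(\pi')-\Phi(\pi)\big)+\sigma\big[(1-u)\mathrm{KL}(\pi\|\pi_u)+u\,\mathrm{KL}(\pi'\|\pi_u)\big].$$
Drop the first divergence, divide by $u$ and let $u\to0$:
$$\Phi(\pi')\le\Phi(\pi)-\sigma\,\mathrm{KL}(\pi'\|\pi).$$
Taking $\pi'=\mu_s$ shows that $\pi$ has full support. Now add $\langle\pi',g\rangle$ and maximize over $\pi'$. The Gibbs variational formula gives the second inequality in
$$\langle\pi,g\rangle\le\Omega_s^*(q+g)-\Omega_s^*(q)\le\sigma\log\sum_a\pi_ae^{g_a/\sigma},$$
and testing $\pi$ gives the first.

**(i).** Take $q=(r+PV)(s,\cdot)$ and $g=Ph(s,\cdot)$. Jensen's inequality gives $e^{Ph/\sigma}\le Pe^{h/\sigma}$. Hence $h_1:=T(V+h)-TV$ satisfies
$$h_1\ge P_{\pi_0}h,\qquad e^{h_1/\sigma}\le P_{\pi_0}e^{h/\sigma}.$$
Repeating this with $(TV,h_1)$ in place of $(V,h)$, and so on, gives (1).

**(ii).** Fix a state $x$ and let $F(V):=T^kV(x)$. Let $K$ and $K'$ be its gradients at $V$ and $V'$, which are probability vectors. By (1), for every $h$,
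$$F(V')+K'(V+h-V')\le F(V+h)\le F(V)+\sigma\log Ke^{h/\sigma}.$$
Optimizing over $h$ gives $\sigma\,\mathrm{KL}(K'\|K)\le F(V)-F(V')-K'(V-V')$. Add the same inequality with $V$ and $V'$ exchanged, and apply Pinsker's inequality:
$$4\sigma\|K-K'\|_{\rm TV}^2\le(K-K')(V-V')\le\|K-K'\|_{\rm TV}\,\|V-V'\|.$$
With $V'=V^*$, each row of $DT^k(V)$ is thus within $R/(4\sigma)$ in total variation of the same row of $P_*^k$. The triangle inequality concludes. □

## C PROOFS FOR SECTION 4

### C.1 Proof of Theorem 1

The left side of (3) increases continuously from $0$ at $L=\ell$ to $+\infty$ at $L=1$, so $L$ is well defined.

**The bound.** Fix $V$, and let $K:=DT^k(V)$ and $\kappa:=\delta(K)$. We may assume $\kappa>\ell$. Choose states $x,y$ and a set $B$ such that $p_x:=K(x,B)$ and $p_y:=K(y,B)$ satisfy $p_x-p_y=\kappa$. Define
$$G(z):=\sigma^{-1}\big[T^k(V+\sigma z\mathbf 1_B)(x)-T^k(V+\sigma z\mathbf 1_B)(y)\big].$$
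Let $u,v\ge0$. Apply the lower bound of (1) at $x$ and the upper bound at $y$, and then the reverse:
$$G(u)-G(0)\ge p_xu-\log(1-p_y+p_ye^{u}),$$
$$G(0)-G(-v)\ge-p_yv-\log(1-p_x+p_xe^{-v}).$$
By (2), $G(u)-G(-v)\le\ell(u+v)+\Delta/\sigma$. Hence
$$\big[(p_x-\ell)u-\log(1-p_y+p_ye^u)\big]+\big[-(p_y+\ell)v-\log(1-p_x+p_xe^{-v})\big]\le\Delta/\sigma.$$
Since $p_x-\ell>p_y$, the suprema of the two brackets over $u,v\ge0$ are $\mathrm{kl}(p_x-\ell\|p_y)$ and $\mathrm{kl}(p_y+\ell\|p_x)$. The latter equals $\mathrm{kl}(1-p_y-\ell\|1-p_x)$. By joint convexity, the sum is at least
$$2\,\mathrm{kl}\Big(\frac{1+\kappa}2-\ell\,\Big\|\,\frac{1-\kappa}2\Big).$$
Therefore $\kappa\le L$.

**The explicit form.** Put $b:=\frac{1-L}2$ and $a:=\frac{1+L}2-\ell\ge\frac{1-\ell}2$. From $\mathrm{kl}(a\|b)\ge a\log(a/b)-a$ we get $b\ge\frac ae\exp(-\frac{\Delta}{2\sigma a})$. The right side increases with $a$, so we may substitute $a=\frac{1-\ell}2$.

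**Equality.** Take two states $x,y$, the actions "go to $x$" and "go to $y$", zero reward and $\tau=\sigma$. Let $\mu$ switch state with probability $b$. Let $\Omega_s$ equal $\mathrm{KL}(\cdot\|\mu_s)$ on policies whose switching probability lies in $[b,a]$, and $+\infty$ elsewhere. Assumptions 1–3 hold.

If $V(x)-V(y)=\sigma z$, then $TV(x)-TV(y)=\sigma G(z)$ for an odd function $G$. For $z\ge0$, the greedy policy switches with probability $b$ at $x$. At $y$ it switches with the softmax probability, capped at $a$. Thus
$$G'(z)=1-b-\min\Big\{\frac{be^z}{1-b+be^z},\,a\Big\}.$$
It follows that $\ell\le G'\le G'(0)=L$ and $\int_{\mathbb R}(G'-\ell)=2\,\mathrm{kl}(a\|b)=\Delta/\sigma$. So (2) holds with $k=1$, and $L_1(\infty)=L$. □

### C.2 Proof of Theorem 2

**(i).** Lemma A.1 gives $\|T^kV-M^kV\|\le kc$. If $\ell_k<1$, then (2) holds with $\ell=\ell_k$ and $\Delta=2kc$, and Theorem 1 applies.

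Conversely, $M$ is positively homogeneous, so $T^k(\lambda V)/\lambda\to M^kV$ in span as $\lambda\to\infty$. Hence $L_k(\infty)\ge\ell_k$. This argument also covers the unregularized operator, for which $\Lambda=0$.

**(ii).** The upper bound is Theorem 3, which is proved independently below. For the lower bound, let $n:=|\mathcal S|$, let $N$ be a common denominator of $p$, and fix $k\ge1$. By Lemma A.2, some essential $f$ has two rows of $P_f$ with disjoint supports. If $B$ is one of these supports, then $\|P_f\mathbf 1_B\|=1$.

Every non-zero form $\phi_{s,a,j}$ is positive in the interior of $C_f$. The system $\phi_{s,a,j}(V)\ge1$, taken over the non-zero forms, is therefore feasible. After multiplication by $N^k$ it has integer entries, and each row, including its right side, has Euclidean norm at most $2N^k$. Cramer's rule and Hadamard's inequality, applied to a minimal face, give a solution with $\max_s|V(s)|\le(2N^k)^n$.

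Since $|\phi_{s,a,j}(\mathbf 1_B)|\le1$, both $V$ and $V':=V+\mathbf 1_B$ lie in $C_f$. Thus
$$\|M^kV'-M^kV\|=\|V'-V\|=1,\qquad\|V\|,\|V'\|\le e^{C_1k},$$
with $C_1$ independent of $k$. By Lemma A.1,
$$\|T^k(\lambda V')-T^k(\lambda V)\|\ge\lambda-2k\|r\|-2k\,\Lambda(\lambda e^{C_1k}+k\|r\|).$$
As $\theta<1$, this exceeds $\lambda/2$ for $\lambda=e^{C_2k}$, with $C_2$ independent of $k$. Hence $t(R)>k$ whenever $R\ge e^{(C_1+C_2)k}+\|V^*\|$. □

### C.3 Proof of Theorem 3

**Upper bound.** By Lemma 1 and Assumption 1, $P_*$ is primitive. Let $d$ be its stationary law. Call $n:=3t_*$ steps a *block*, so that $\delta(P_*^n)\le1/8$. Every ball around $V^*$ is invariant under $T$. Write $E:=\|V-V^*\|$.

*(a) Near the fixed point.* Lemma 1(ii) gives $L_n(\sigma/2)\le1/2$.

*(b) Additive progress.* If $E\ge\sigma/2$, let $W$ be the point of the segment $[V^*,V]$ at distance $\sigma/2$ from $V^*$. By non-expansiveness and (a),
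$$\|T^nV-V^*\|\le\|V-W\|+\|T^nW-V^*\|\le E-\sigma/4.$$
Together, (a) and (b) give $t(R)\le n(2+4R/\sigma)$.

*(c) Multiplicative progress.* Shift $V$ so that $0\le V-V^*\le E$. Then $u_i:=T^{in}V-T^{in}V^*$ takes values in $[0,E]$ for every $i$. By the lower bound in (1), $w_i:=u_{i+1}-P_*^nu_i\ge0$. Its mean under $d$ is $d\cdot u_{i+1}-d\cdot u_i$, so
$$\|u_{i+1}\|\le\frac E8+\max w_i\le\frac E8+\frac{d\cdot u_{i+1}-d\cdot u_i}{d_*}.$$
These increments are non-negative and sum to at most $E$. One of the first $\lceil3/d_*\rceil$ is therefore at most $d_*E/3$. Since $\frac18+\frac13<\frac12$, the distance to $V^*$ halves within $\lceil3/d_*\rceil\le4/d_*$ blocks.

Let $z:=d_*R/\sigma$. If $z\le1$, then $z\le\log_2(1+z)$ and (b) gives (5). If $z>1$, then $\lceil\log_2z\rceil\le2\log_2(1+z)$ halvings bring the radius down to $\sigma/d_*$, after which $2+4/d_*$ blocks suffice. The total is at most $2+12d_*^{-1}\log_2(1+z)$ blocks, which is (5).

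**Lower bound.** The MDP has a hub $0$, two wells $1,2$ and zero reward. In a well, one action stays and the other exits to the hub, and $\mu$ exits with probability $\eta$. At the hub, both actions move to each well with probability $\omega\eta$ and otherwise stay. Assumption 1 holds with $m=3$. Moreover $V^*=0$, $P_*=P_\mu$, $\sigma=\tau$ and $d_*=\omega/(1+2\omega)$.

If a policy treats the two wells symmetrically and exits with probability $\xi$, then $\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}$ is an eigenvector of its kernel with eigenvalue $1-\xi$. Consequently, along an orbit with $V(1)=V(2)$ and greedy exit probabilities $\xi_j$,
$$\delta(DT^k(V))\ge\prod_{j<k}(1-\xi_j)\ge1-\sum_{j<k}\xi_j.\tag{C.1}$$
Every row of $P_*$ puts mass at least $\eta$ on the hub. With (C.1), this gives $\delta(P_*^k)=(1-\eta)^k$, so $t_*\in[\frac1{2\eta},\frac1\eta]$.

Start from $V=R\,\mathbf 1_{\{1,2\}}$, and let $\tau x_j:=T^jV(1)-T^jV(0)$. Then
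$$x_{j+1}=(1-2\omega\eta)x_j+\log(1-\eta+\eta e^{-x_j}),\qquad\xi_j\le2\eta e^{-x_j}.$$
While $x_j\ge3$, the logarithm lies in $[-2\eta,-\eta/2]$. Let $k$ be the first index with $x_k<3$. Until then $x_j$ falls by at least $\eta/2$ per step, so
$$\sum_{j<k}\xi_j\le\frac{2\eta e^{-3}}{1-e^{-\eta/2}}\le8e^{-3}<\frac12.$$
By (C.1), $t(R)>k$.

For $j<k$ we also have $1+\omega x_{j+1}\ge(1-2\omega\eta)(1+\omega x_j)$. Using $1-2\omega\eta\ge e^{-4\omega\eta}$ and $1+\omega x_k\le e^{3\omega}$, we obtain
$$k\ge\frac{\log(1+\omega R/\tau)}{4\omega\eta}-\frac3{4\eta}.$$
Finally, $t(R)\ge t_*\ge\frac1{2\eta}$, so $\frac52t(R)\ge k+\frac3{4\eta}$. The claim follows from $1/\eta\ge t_*$ and $d_*\le\omega\le2d_*$. □

### C.4 Proof of Corollary 1

By Section 2.2, $\mathcal T_\Omega^H$ halves distances on the ball of radius $e_0$ around $Q^*$. Suppose that each sweep has an error of span at most $\zeta\le e_0/(2H)$, and let $e_j:=\|Q_j-Q^*\|$. Non-expansiveness gives
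$$e_{(i+1)H}\le e_{iH}/2+H\zeta$$
as long as $e_{iH}\le e_0$, and this condition propagates. Hence $e_{iH}\le2^{-i}e_0+2H\zeta$, and $e_j\le2e_0$ for all $j$. Taking $\zeta=0$ proves the first claim.

For the second, take $\zeta=\varepsilon/(4H)$ and $J=H\lceil\log_2(2e_0/\varepsilon)\rceil$ sweeps. As long as all earlier errors are at most $\zeta$, the sampled targets lie in an interval of length $\|\Omega^*(Q_j)\|\le\bar w$. By Hoeffding's inequality and a union bound, $\lceil2\bar w^2\zeta^{-2}\log(2J|\mathcal S||\mathcal A|/\delta_0)\rceil$ samples per pair and sweep keep every error below $\zeta$ with probability at least $1-\delta_0$. □

## D PROOFS FOR SECTION 5

### D.1 Proof of Theorem 4

**All kernels, $\alpha\le1$.** The upper bound is Theorem 3. For the lower bound, take the kernel of Appendix C.3 with rational parameters. Under $M$, from any point close enough to $\mathbf 1_{\{1,2\}}$, staying is strictly optimal in both wells for $k$ steps. Hence $\ell_k=1$ for every $k$, and Theorem 2(ii) applies.

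**Deterministic kernels, upper bounds.** Under Assumption 1, any two states are joined by a path of exactly $m$ steps. So $M^mV=(\max V)\mathbf 1$ and $\ell_m=0$, and Theorem 2(i) settles $0<\alpha\le1$.

For $\alpha\le0$, Lemma A.1 gives
$$\|T^mV\|\le m\|r\|+m\,\Lambda(\|V\|+m\|r\|).$$
Suppose that $\|V\|$ exceeds a large constant. If $\alpha<0$, then $\|T^mV\|\le\|V\|^{\theta'}$ for some $\theta'<1$. If $\alpha=0$, two applications give $\|T^{2m}V\|\le\log\|V\|$. The ball of radius $R$ is thus mapped into a fixed ball within $O(\log\log R)$ or $O(\log^*R)$ steps, respectively. That ball has finite contraction time by Theorem 3.

**Deterministic kernels, $\alpha\le0$.** Take a hub $0$, wells $1,2$, four actions, uniform $\mu$ and zero reward. In a well, three actions stay and one exits to the hub. At the hub, two actions stay and one goes to each well. Assumption 1 holds with $m=3$. Also $V^*=0$ and $\ell_2=0$, and (C.1) remains valid.

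For $x\ge0$ and $i\in\{1,2\}$, define
$$\lambda_i(x):=\frac14\min\Big\{x\sum_{a\le i}u_a+\tau\sum_{a\le4}\psi(u_a)\ :\ u\ge0,\ \sum_au_a=4\Big\}.$$
This is the regularization gap when $i$ actions are worse than the others by $x$. If both wells exceed the hub by $x_j\ge0$, then
$$x_{j+1}=\lambda_2(x_j)-\lambda_1(x_j),\qquad x_j\xi_j\le\lambda_1(x_j).$$
By symmetry, the minimizer for $\lambda_2$ has the form $(u,u,2-u,2-u)$ with $u\le1$. Testing $(u,2-u,1,1)$ gives $\lambda_1\le\lambda_2/2$, and testing $(1,1,1,1)$ gives $\lambda_2(x)\le x/2$. Therefore
$$\lambda_2(x_j)/2\le x_{j+1}\le x_j/2.\tag{D.1}$$

Up to a bounded additive term, $2\lambda_2(x)$ is the minimum over $u\in(0,1]$ of $xu+\tau u^\alpha/(\alpha(\alpha-1))$ if $\alpha<0$, and of $xu-\tau\log u$ if $\alpha=0$. So $\lambda_2(x)$ has order $x^\theta$ with $\theta=-\alpha/(1-\alpha)$, or order $\log x$, respectively. We can then choose $\epsilon>0$ and a large $\bar x$ such that $\sum_{i\ge0}(2^i\bar x)^{-\epsilon}<1/2$ and, whenever $x_j\ge\bar x$,
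$$\xi_j\le x_j^{-\epsilon},\qquad x_{j+1}\ge\begin{cases}x_j^{\theta/2}&\text{if }\alpha<0,\\ \log\log x_j&\text{if }\alpha=0.\end{cases}$$
Start from $x_0=R$ and let $k$ be the first index with $x_k<\bar x$. By (D.1), $\sum_{j<k}\xi_j<1/2$, so $t(R)>k$ by (C.1). The lower bounds on $x_{j+1}$ show that $k$ is at least of order $\log\log R$ or $\log^*R$, respectively.

**The case $\alpha>1$.** Use the same kernel, with reward $-D$ at the hub. The bound $\lambda_1\le\lambda_2/2$ still holds, so $x_{j+1}=D+\lambda_2(x_j)-\lambda_1(x_j)\ge D$ whenever $x_j\ge0$. The exit probability is $u/4$, where $u\in[0,4]$ minimizes the convex function
$$x_ju+\tau\psi(u)+3\tau\psi\big((4-u)/3\big).$$
Since $\psi'(0)$ is finite, for $D$ large the minimizer is $u=0$ whenever $x_j\ge D$. Starting from $x_0=D$, (C.1) gives $\delta(DT^k(V))=1$ for every $k$. Hence $t(R)=\infty$ for all large $R$. □

### D.2 Proof of Proposition 1

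Let $k=3n_0+1$, let $f$ be essential, and choose $V\in C_f$ with a unique maximizer $z$. Then $f$ is an optimal $k$-step policy for the terminal payoff $V$. A door state with at least $n_0$ steps remaining has value $V(z)$, so from there $f$ ends at $z$ surely.

Now start in a room. If $f$ makes an attempt during its first $2n_0+1$ steps, it ends at $z$ with probability at least $p_0$. Otherwise, after these steps it is at a fixed cell $s'$ of that room, and its value is $M^{n_0}V(s')$. Consider the alternative that walks to an attempt, tries it once, and walks to $s'$ on failure. With optimal continuation it earns
$$p_0V(z)+(1-p_0)M^{n_0}V(s').$$
Optimality of $f$ forces $M^{n_0}V(s')=V(z)$, so $f$ again ends at $z$ surely.

Every row of $P_f$ thus gives mass at least $p_0$ to $z$. Hence $\delta(P_f)\le1-p_0$, and Lemma A.2 concludes. □
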